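\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tih}{\widetilde h}
\newcommand{\fin}{\hfill$\blacktriangleleft$}

\begin{document}

\title{Local identifiability on a time window: the exact condition and the information carried by singular crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The identifiability of an ODE model with time varying parameters is usually decided by a generic rank computed at one instant. This can give the wrong answer on an open set of experiments, because a trajectory can gain information when it crosses the set where the inverse system is singular. We find the exact condition for analytic, left invertible models and generic experiments. A parameter is locally identifiable on a time window if and only if it is unchanged by all the output preserving variations that have no singularity in the window. When each singular time imposes at most one constraint, we give a formula for the dimension of the remaining ambiguity. For models in canonical form, a transversal fold crossing acts as one reading of an explicit virtual sensor. If all $N$ crossings are folds with the same virtual sensor, the dimension is $\max(d-N,d_C)$, where $d$ and $d_C$ are the deficiencies found by the rank test without and with that sensor.

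As a consequence, consider an autonomous model with $m$ independent time varying parameters and, if $m=1$, a drift not parallel to the input field. On an open set of experiments, $m$ suitable sensors locally identify everything that a measurement of the whole state does, although the rank test then declares every constant parameter unidentifiable. In a two region SIR model, the time varying transmission and removal rates are generically locally identifiable exactly when the two growth rates meet at least twice.
\end{abstract}

\section{Introduction}

Many ODE models contain parameters that change with time in an unknown way, such as the transmission rate of an epidemic or the efficacy of a drug. Mathematically, they are unknown inputs. Before fitting such a model, one wants to know which parameters, constant or not, can be recovered from the outputs recorded during the experiment.

One family of methods appends the unknown inputs and their derivatives to the state and applies the rank condition of Hermann and Krener \cite{HK,Villa,Maes}. Martinelli \cite{Mar22,Mar23,Mar26} replaces this open ended extension by a terminating algorithm. In \cite{Mar23} he derives a condition for each time varying parameter, together with continuous transformations that generate indistinguishable values.

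All these methods compute the generic rank of a matrix of derivatives at one instant. We call them \emph{rank tests}. Without unknown inputs, one instant is enough for an analytic model, since the outputs on a short interval determine them on the whole window. With unknown inputs this is no longer true. Consider an oscillator with unknown constant damping and unknown time varying stiffness:
\begin{equation}\label{osc}
\ddot y+c\,\dot y+k(t)\,y=0 .
\end{equation}
The rank tests declare $c$ and $k(t)$ unidentifiable, because $(c+\tau,\;k-\tau\dot y/y)$ gives the same $y$. But the new stiffness has a pole at every simple zero of $y$, and at such a zero $c=-\ddot y/\dot y$. One zero crossing identifies both parameters, and no small perturbation of the experiment removes it.

The analysis in \cite{Mar23} avoids this situation. It is carried out on an open set where a certain matrix has constant rank, and it assumes that the transformations exist on the entire window. This leaves two questions:
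\begin{itemize}
\item What is the correct condition when the trajectory leaves that set?
\item How much does each crossing reveal, and what stays hidden after many of them?
\end{itemize}

This paper makes four contributions, all for analytic left invertible models and generic experiments.
\begin{enumerate}
\item A necessary and sufficient condition for local identifiability on a window, with no restriction on the singularities inside it (Theorem~\ref{T1}).
\item The exact dimension of the ambiguity when each singular time imposes at most one constraint (Theorem~\ref{T2}).
\item For models in canonical form, a description of what simple nonresonant crossings can reveal. At a fold, this is what an explicit additional sensor would reveal (Theorem~\ref{T3}).
\item A proof that, for autonomous models under an independence assumption, $m$ sensors can replace the measurement of the whole state in the presence of $m$ time varying parameters, on an open set of experiments (Theorem~\ref{T4}).
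\end{enumerate}

Singular points of the inverse system have long been studied as obstacles to output tracking \cite{HD,CIL,TS}. The same constraints appear here as a source of information. Using a zero crossing as in (\ref{osc}) is a familiar experimental device, for instance in measuring reversal potentials. For linear equations, Malgrange's index theorem \cite{Mal} bounds the number of constraints that a singular point imposes. It does not say whether the constraints from different points are independent, or whether the surviving solutions come from nonlinear ambiguities. Known genericity theorems require more outputs than inputs \cite{GK}, or three outputs for one unknown function \cite{BG}. They concern all experiments, whereas our fourth result concerns an open set of them. We know of no earlier general theory of identifiability across singularities.

Section~\ref{S2} states the problem and Section~\ref{S3} the results. Sections~\ref{S4} and~\ref{S5} apply them in epidemiology and robotics, and Section~\ref{S6} concludes. The proofs of the general results are in the appendix.

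\section{Problem and basic assumptions}\label{S2}

On the window $\I=[0,T]$ we consider
\begin{equation}\label{model}
\dot x=f(t,x,w):=g^0(t,x)+G(t,x)w,\qquad y=h(t,x).
\end{equation}
Here $x\in\R^n$, $y\in\R^p$, $G=[g^1\cdots g^m]$, and $w\in\R^m$ collects the time varying parameters. The constant parameters are components of $x$ with zero dynamics. A known input is a fixed analytic function of time and is absorbed in $t$. A model that is not affine in its time varying parameters takes the form (\ref{model}) once they are included in the state. We write $D_t$ for the total time derivative, which acts on functions of the \emph{jet} $(t,x,w,\dot w,\ldots)$.

\begin{assumption}
The functions $g^0,G,h$ are real analytic on a connected open subset of $\R\times\R^n$.
\end{assumption}

\begin{assumption}[Left invertibility]\label{A2}
For some $r$, let $\mathcal J$ be the Jacobian of $(D_th,\ldots,D_t^rh)$ with respect to $(w,\ldots,w^{(r-1)})$. At a generic jet, every vector in $\ker\mathcal J$ has zero $w$ component.
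\end{assumption}

This is the classical requirement that $w$ be locally determined by the state and the derivatives of the outputs \cite{Hir}. It forces $p\ge m$.

An \emph{experiment} is a pair $e=(x(0),w)$ whose trajectory exists on $\I$. As in \cite{Mar23}, $w$ is analytic. We take it in the Banach space of functions that are real on $\I$, holomorphic inside a fixed ellipse surrounding $\I$, and continuous up to that ellipse.

A set of experiments is \emph{thin} if it lies in a countable union of zero sets of nonzero analytic functions defined on balls. Thin sets are meagre, and they are shy in the sense of \cite{HSY}. \emph{Generic} means outside a thin set that depends on the model and the window.

A \emph{competitor} of $e$ is a pair $(\bar x(0),\bar w)$, with $\bar w$ analytic on $\I$, that gives the same output on $\I$. A sequence of competitors \emph{converges} to $e$ if $\bar x(0)\to x(0)$ and $\bar w\to w$ uniformly on some complex neighbourhood of $\I$.

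\begin{definition}\label{Did}
A component $\theta$ of $x$ or $w$ is \emph{locally identifiable} at $e$ if, along every sequence of competitors converging to $e$, eventually $\bar\theta\equiv\theta$ on $\I$.
\end{definition}

Unlike the definition in \cite{Mar23}, this one fixes the true experiment and compares whole trajectories. Proposition~\ref{P1} shows that at simple nonresonant crossings the complex neighbourhood, and the analyticity of the competitors, can be dispensed with.

\section{The condition on a time window}\label{S3}

\subsection{What the rank tests compute}\label{S3A}

A \emph{null variation} along a trajectory is a solution of
\[
\delta\dot x=f_x\,\delta x+G\,\delta w,\qquad h_x\,\delta x=0 .
\]
Let $\sigma_0$ be a nonzero minor of $\mathcal J$ of maximal size. Where $\sigma_0\ne0$, differentiating $h_x\delta x=0$ and using Cramer's rule gives
\begin{equation}\label{KM}
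\delta w=K\,\delta x,\qquad \delta\dot x=M\,\delta x,\qquad M:=f_x+GK,
\end{equation}
where $\sigma_0K$ is an analytic function of the jet.

Set $O_0=h_x$ and $O_{l+1}=D_tO_l+O_lM$. The generic rank of the stacked matrices $O_0,\ldots,O_l$ is constant from the first step at which it fails to grow. It therefore reaches its final value, $n-d$, by $l=n-1$. Let $\sigma$ be $\sigma_0$ times the numerator of a nonzero minor of size $n-d$. Fix $k$ so that all these expressions, including $O_n$, involve only $w,\ldots,w^{(k)}$.

Where $\sigma\neq0$, the space $E=\bigcap_{l<n}\ker O_l$ has dimension $d$ and is preserved by (\ref{KM}). The null variations are exactly the solutions of (\ref{KM}) that lie in $E$. We call $d$ the \emph{deficiency}. It is the dimension of the ambiguity that the rank tests detect.

We only consider experiments with $\sigma\ne0$ at both ends of the window. Then $\sigma$ has finitely many zeros $t_1<\cdots<t_N$ along the trajectory, which we call the \emph{singular times}.

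\subsection{The exact condition}

Let $V(e)$ be the space of real null variations that are analytic on all of $\I$. Let $\Gamma$ be an ellipse with major axis $\I$, so thin that the only zeros of $\sigma$ on or inside it are the $t_i$. Let $\Phi(t)$ be the fundamental matrix of $\delta\dot x=M\delta x$, equal to the identity at $t=0$ and continued once around $\Gamma$. Set
\begin{equation}\label{moments}
R_l=\oint_\Gamma t^l\,K\,\Phi(t)\,dt,\qquad l=0,1,2,\ldots
\end{equation}

\begin{theorem}\label{T1}
Let $e$ be generic.
\begin{enumerate}
\item[(i)] There is an analytic family of competitors through $e$, of dimension $\dim V(e)$ and with tangent space $V(e)$. It eventually contains every sequence of competitors converging to $e$.
\item[(ii)] A component $\theta$ is locally identifiable at $e$ if and only if $\delta\theta\equiv0$ for every element of $V(e)$.
\item[(iii)] The initial values $\delta x(0)$ of the elements of $V(e)$ are the vectors $\xi\in E$ with $R_l\xi=0$ for all $l$.
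\end{enumerate}
\end{theorem}

If there is no singular time, every $R_l$ vanishes and we recover the rank test. In (\ref{osc}) we have $d=1$, and $R_0\xi$ is proportional to $\oint(\dot y/y)\,dt$, which counts the zeros of $y$.

\subsection{How much each crossing reveals}

Let $\N$ be the $d$-dimensional space of complex null variations near $t=0$. We continue its elements along $\I$, passing just above each singular time. The \emph{order} $\kappa_i$ of $t_i$ is the codimension in $\N$ of the elements that extend holomorphically to $t_i$.

A variation may pass $t_i$ by accident, or it may pass however the crossing is approached. The next definition singles out the second case.

\begin{definition}\label{Dpers}
Let $s<t_i$ be a nonsingular time. An element of $\N$ is \emph{persistent at $t_i$} if the following holds for every real polynomial vector $q$ and all small $\varepsilon$. Keep $x(s)$ and $\delta x(s)$, and from time $s$ on use the input $w+\varepsilon(t-s)^{k+1}q(t)$. Then the resulting null variation extends holomorphically to a fixed small disc around $t_i$.
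\end{definition}

The persistent elements form a subspace $P_i\subseteq\N$. By Lemma~\ref{Lpers} it does not depend on $s$, so it is determined by the model near the crossing.

\begin{theorem}\label{T2}
Let $e$ be generic.
\begin{enumerate}
\item[(a)] Let $V_i\subseteq\N$ consist of the elements that extend to $t_1,\ldots,t_i$, with $V_0=\N$. For each $i$, either $\dim V_i<\dim V_{i-1}$ or $V_{i-1}\subseteq P_i$.
\item[(b)] If $\kappa_i\le1$ for all $i$, then
\begin{equation}\label{law}
\dim V(e)=\max_{J\subseteq\{1,\ldots,N\}}\Big(\dim\bigcap_{i\in J}P_i-N+|J|\Big),
\end{equation}
where the empty intersection is $\N$.
\end{enumerate}
\end{theorem}

Thus a crossing is wasted only when no nearby way of approaching it would help. Formula (\ref{law}) has the form of Rado's formula for independent transversals \cite{Rado}. It says that the constraints are as independent as the spaces $P_i$ allow, even though they all come from one trajectory.

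\subsection{Canonical form and virtual sensors}

Following \cite{Mar23}, we say that the model is in \emph{canonical form} if $m$ of its outputs, $\tih=(\tih_1,\ldots,\tih_m)$, give a matrix $\mu=\tih_xG$ with $\det\mu\not\equiv0$. Time derivatives of the outputs that do not involve $w$ may first be appended to the outputs. For $m=1$ this always achieves the canonical form.

With $a=\tih_t+\tih_xg^0$, we have
\[
K=-\mu^{-1}\,\partial_x(a+\mu w).
\]
The vector $K\xi$ is the generator $\chi$ of the transformations in \cite{Mar23}, and $E$ plays the role of $\mathcal O^\bot$ there. Taking $v=D_t\tih$ as the input gives the \emph{inverse system}
\[
\dot x=\hat g^0+\sum_j\hat g^jv_j,
\]
with $\hat g^0=g^0-G\mu^{-1}a$ and $[\hat g^1\cdots\hat g^m]=G\mu^{-1}$. Its variational equation at fixed $v$ is (\ref{KM}).

An analytic distribution $\D(t,x)\subseteq\ker h_x$ of constant rank is \emph{invariant} if, where $\det\mu\ne0$, it is closed under brackets with $\partial_t+\hat g^0,\hat g^1,\ldots,\hat g^m$. Equivalently, (\ref{KM}) preserves it along every trajectory. It is \emph{pole free} if $K\xi$ is analytic for each of its sections $\xi$.

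A \emph{crossing} is a zero of $\det\mu$ along the trajectory. The other singular times have $P_i=\N$ and can be omitted from (\ref{law}). At a simple zero, $M$ has at most a simple pole, with residue of rank at most one. The trace $\lambda$ of the residue is the \emph{exponent}. The crossing is \emph{nonresonant} if $\lambda\notin\{1,2,\ldots\}$.

At a simple crossing $\mu$ has rank $m-1$. Order $\tih$ so that the first $m-1$ rows of $\mu$ are independent. Let $c$ be the last column of $\operatorname{adj}\mu$ and let $g=Gc$. Then the Lie derivatives satisfy $\Li_g\tih_j=0$ for $j<m$ and $\Li_g\tih_m=\det\mu$. The crossing is a \emph{fold} if $\Li_g^2\tih_m\neq0$ there. In that case the Morse lemma with parameters gives, near the crossing point,
\begin{equation}\label{morse}
\tih_m=C\pm\zeta^2,\qquad\Li_gC=0,\qquad\Li_g\zeta\ne0 .
\end{equation}
We call $C$ the \emph{virtual sensor}. It is the critical value of $\tih_m$ along the orbit of $g$. At the crossing $\zeta=0$, so the real sensor reads $C$.

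\begin{theorem}\label{T3}
Let the model be in canonical form, let $e$ be generic, and let $t_i$ be a simple crossing.
\begin{enumerate}
\item[(a)] If $t_i$ is nonresonant, then $\kappa_i\le1$. There is a largest germ $\D_i$ of a pole free invariant distribution at $(t_i,x(t_i))$. The space $P_i$ consists of the null variations that lie in $\D_i\otimes\C$ near $t_i$.
\item[(b)] If $t_i$ is a fold, it is nonresonant. Moreover, $\D_i$ coincides at generic points with the space $E$ of the model augmented with the output $C$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C1}
Let the model be in canonical form and let $e$ be generic. Suppose that its $N$ crossings are simple folds whose virtual sensors are restrictions of one function $C$, analytic on the domain of the model. Let $d_C$ be the deficiency of the model augmented with the output $C$. Then
\[
\dim V(e)=\max(d-N,\;d_C).
\]
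\end{corollary}

\begin{remark}
For an HIV model, \cite{Mar23} observes that one additional measurement at a single time removes the ambiguity. A fold crossing supplies such a measurement without additional hardware. By Corollary~\ref{C1}, $d-d_C$ crossings reveal as much as measuring $C$ at all times, and fewer do not.
\end{remark}

The information does not depend on the competitors being analytic.

\begin{proposition}\label{P1}
Let the model be in canonical form, and let all crossings of $e$ be simple and nonresonant. Let $\rho\geq0$ be an integer with $\rho>\lambda-1$ for each of their exponents. Consider a sequence of pairs $(\bar x(0),\bar w)$ with $\bar w\in C^\rho(\I)$ and the same output as $e$. If $\bar x(0)\to x(0)$ and $\bar w\to w$ uniformly on $\I$, then the inputs are eventually analytic and the sequence converges in the sense of Section~\ref{S2}.
\end{proposition}

\subsection{How many sensors are needed}

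Write $x=(X,Q)$, where $Q$ collects the constant parameters. Physical sensors depend on $X$ only. With $m$ such sensors and $\det\mu\not\equiv0$, we have $E=\ker h_x$. The rank test then declares every component of $Q$ unidentifiable. On a window the answer can be the opposite.

\begin{theorem}\label{T4}
Suppose that $g^0$ and $G$ do not depend on $t$ and that $G$ has generic rank $m$. If $m=1$, suppose also that $g^0$ and $g^1$ are generically independent. Fix a point $x^*$ outside a certain proper analytic subset, and a sufficiently large degree. Consider the polynomial sensors $h(X)\in\R^m$ of at most that degree with $\det\mu(x^*)=0$. All of them, apart from a proper algebraic subset, have the following property.

For every small $T$ there is a nonempty open set of experiments on $[0,T]$, at whose generic members $X$ is locally identifiable. At these experiments the locally identifiable parameters are exactly those that are locally identifiable from $y=X$.
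\end{theorem}

The number $m$ is the smallest one compatible with left invertibility.

\section{Viral dynamics}\label{S4}

\subsection{The HIV model}

For the HIV model of \cite{Mar23}, $\det\mu=-T_UV(\delta-\rho)$ in the notation of that paper. It does not vanish when the concentrations are positive and $\delta\ne\rho$. The unidentifiability found there is therefore not removed by any crossing.

\subsection{An epidemic in two regions}

Compartmental models with time varying rates are commonly studied by rank tests \cite{MBV}. Consider two regions subject to the same measures, with unknown transmission rate $\beta(t)$ and removal rate $\gamma(t)$:
\[
\dot S_j=-\beta S_jI_j,\qquad\dot I_j=\beta S_jI_j-\gamma I_j,\qquad y=(I_1,I_2).
\]
All quantities are positive, and the two regions have different initial states. With $\Delta=S_1-S_2$ we have $\det\mu=-I_1I_2\Delta$ and $d=2$. Since $\dot I_1/I_1-\dot I_2/I_2=\beta\Delta$, the crossings are visible in the data: they are the times at which the two growth rates meet. They are simple, because $\Delta=\dot\Delta=0$ would make the two states equal.

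The null variations satisfy $\delta\dot S_j=-I_j\,\delta\gamma$ and
\begin{equation}\label{sir}
\delta\beta=\beta\,\frac{\delta S_2-\delta S_1}{\Delta},\qquad
\delta\gamma=\beta\,\frac{S_1\delta S_2-S_2\delta S_1}{\Delta}.
\end{equation}
At a crossing $\dot\Delta=-\beta S_1(I_1-I_2)$, so the exponent is $-1$.

We claim that $\D_i=0$. Its rank is not two, by (\ref{sir}). To exclude rank one, put $A_j=(S_j/\Delta)\partial_{S_j}$ and $U=I_1A_1+I_2A_2$. Then
\[
I_1\hat g^1=I_1\partial_{I_1}-U,\qquad I_2\hat g^2=I_2\partial_{I_2}+U .
\]
The vector fields that preserve $\D_i$ are closed under brackets and under multiplication by functions of $I_1,I_2$. They therefore include $U=[I_1\hat g^1+I_2\hat g^2,\,I_2\hat g^2]$, then $I_2A_2=[I_2\partial_{I_2},U]$, and hence $A_1$ and $A_2$. We have
\[
[A_1,A_2]=\alpha_1A_1+\alpha_2A_2,\qquad(\alpha_1,\alpha_2)=-(S_2,S_1)/\Delta^2 .
\]
So $\D_i$ is stable under $\xi\mapsto\sum_j(\Li_\xi\alpha_j)A_j$. In the basis $\partial_{S_1},\partial_{S_2}$ this map has the matrix
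\[
\frac1{\Delta^4}\begin{bmatrix}2S_1S_2&-S_1(S_1+S_2)\\S_2(S_1+S_2)&-2S_1S_2\end{bmatrix}.
\]
Its trace is zero and its determinant is $S_1S_2/\Delta^6>0$. It has no real eigenvector, which proves the claim.

Theorems~\ref{T2} and~\ref{T3} now give $\dim V(e)=\max(2-N,0)$. A nonzero null variation changes both rates. Indeed, $\delta\beta\equiv0$ gives $\delta S_1\equiv\delta S_2$ and hence $\delta\gamma\equiv0$. In turn, $\delta\gamma\equiv0$ makes each $\delta S_j$ constant, and then zero by (\ref{sir}), because $S_1/S_2$ is not constant. We conclude:

\emph{For a generic experiment, $\beta(t)$ and $\gamma(t)$ are both locally identifiable if the growth rates meet at least twice. Otherwise neither is.}

By Proposition~\ref{P1}, this remains true among continuous rates that are uniformly close to the true ones.

Repeated crossings occur on open sets of experiments. Take the symmetric solution $\beta=1$, $I_j=\iota$, $S_j=\gamma=S_0e^{-\iota t}$. Near it, $u=\log(S_1/S_2)$ obeys $\ddot u+\iota S_0e^{-\iota t}u=0$ to first order. For $\iota=10^{-3}S_0$, Sturm comparison gives at least six zeros in $(0,1/\iota)$.

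\section{Range sensing}\label{S5}

A planar vehicle has position $r$, heading $\theta$, unknown speed $w(t)$ and unknown constant turning rate $\omega$. Only its distance from a beacon is measured:
\[
\dot r=w\,(\cos\theta,\sin\theta),\qquad\dot\theta=\omega,\qquad y=|r|^2 .
\]
The rank test gives $d=3$ and identifies neither $w$ nor $\omega$.

Put $\zeta=r\cdot(\cos\theta,\sin\theta)$ and $b=r\cdot(-\sin\theta,\cos\theta)$. Then $y=b^2+\zeta^2$, which is (\ref{morse}). The crossings occur when the heading is perpendicular to the line of sight. The virtual sensor $C=b^2$ is the squared distance of the beacon from the current line of motion.

Since $\dot b=-\omega\zeta$ and $\dot\zeta=w+\omega b$, adding $C$ leaves only the rotation about the beacon, so $d_C=1$. For a generic experiment with $N$ crossings, all simple, Corollary~\ref{C1} gives $\dim V(e)=\max(3-N,1)$. Two crossings locally identify both the speed and the turning rate.

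\section{Conclusion}\label{S6}

With time varying parameters, identifiability depends on the observation window. For analytic left invertible models and generic experiments, the rank tests give an upper bound on the local ambiguity, and Theorem~\ref{T1} gives its exact value. At simple folds with a common virtual sensor, the exact value follows from two rank tests and a count of the crossings. This suggests a rule for designing experiments: steer the system across the singular set.

The results are local and assume exact outputs. Distant competitors, models that are not left invertible, and an analogue of (\ref{law}) for singular times of order greater than one are not treated.

\appendix

\subsection{Preliminaries}

\emph{Thin sets.} Let $F$ be a nonzero analytic function on a ball. Each zero of $F$ lies in a set $\{F_1=0,\ \partial_bF_1\ne0\}$, where $F_1$ is $F$ or an iterated directional derivative of $F$, and all directions come from a countable dense set. Such a set meets every line parallel to $b$ in countably many points, so it is shy. Countable unions of shy sets are shy \cite{HSY}. Zero sets are also nowhere dense, so thin sets are meagre.

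\emph{Genericity.} Consider a matrix with finitely many columns and any number of rows, depending analytically on $e$ in an open set. Its rank is locally constant outside a thin set: on each ball, remove the zeros of a nonzero minor of maximal size. We fix a holomorphic extension of the model and choose all contours and auxiliary times from countable families. Then only countably many matrices occur below, and we take $e$ outside all their exceptional sets.

For compact $\K\subset\C$, let $\B(\K)$ be the completion of the complex polynomial vectors in the norm $\max_{l\le k}\sup_\K|\varphi^{(l)}|$. Our matrices will extend holomorphically to perturbations of the input in a suitable $\B(\K)$. Their ranks remain constant near a generic $e$ in this larger space. Indeed, a minor that vanishes for all small real polynomial perturbations vanishes on a ball, by the identity theorem and density.

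\begin{lemma}\label{Lmom}
Let $\varphi$ be a holomorphic germ at a point $t_0$ of a circle or ellipse, and suppose it can be continued once along the curve. It extends holomorphically to a neighbourhood of the closed interior if and only if $\oint t^l\varphi\,dt=0$ for all $l\ge0$.
\end{lemma}

\emph{Proof.} Necessity is Cauchy's theorem. If the moments vanish, the Cauchy transform of $\varphi$ vanishes outside the curve. By the jump formula, the transform inside continues $\varphi$ across every point other than $t_0$. Near $t_0$, the initial and final germs both agree with it on the inner side, so they coincide.\fin

When $\delta w$ extends in this way, so does $\delta x$, because it solves a linear equation with holomorphic coefficients.

\begin{lemma}\label{Lord}
In canonical form, consider an analytic subbundle of $\ker h_x$ over an open set of jets with $\det\mu\neq0$. If (\ref{KM}) preserves it, then it depends only on $(t,x)$ and is an invariant distribution.
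\end{lemma}

\emph{Proof.} Split the coordinates and write the subbundle as a graph $\delta x_2=\Pi\,\delta x_1$. Then
\[
D_t\Pi=M_{21}+M_{22}\Pi-\Pi M_{11}-\Pi M_{12}\Pi ,
\]
and $M$ involves only $(t,x,w)$. Suppose that $\Pi$ depends on $w^{(l)}$, with $l\geq0$ maximal. Then the left side depends on $w^{(l+1)}$ and the right side does not, which is impossible. So $\Pi=\Pi(t,x)$. The identity is then affine in $v=a+\mu w$, and its coefficients are the bracket conditions.\fin

This is an infinitesimal form of the principle that generic inputs are universal \cite{Sus}.

\subsection{Proof of Theorem~\ref{T1}}

Let $\DD$ be the closed region bounded by $\Gamma$, and let $\ell=\dim V(e)$.

\emph{Step 1: the linear problem.} Let $A(e)$ be the matrix formed by the rows of $O_0,\ldots,O_{n-1}$ at $t=0$ and the rows of all the $R_l$. By Lemma~\ref{Lmom}, its kernel consists of the initial values of the null variations that are holomorphic near $\DD$. This proves (iii). By genericity, $\dim\ker A(e')=\ell$ for all $e'$ near $e$ in $\C^n\times\B(\DD)$.

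\emph{Step 2: reduction to finite dimension.} Near the true jet at $t\in\Gamma$, solve the equations $D_t^lh=y^{(l)}$ in the rows of $\sigma_0$ for the variables in its columns. By Assumption~\ref{A2}, these variables include $w$, and the solution for $w$ does not depend on the remaining derivatives of $w$. Inserting the true output gives a holomorphic function $\Psi(t,x)$ near the trajectory over $\Gamma$, with $\Psi_x=K$ along it. Every competitor close to $e$ near $\DD$ satisfies $\bar w=\Psi(t,\bar x)$ on $\Gamma$.

For $z\in\C^n$ near $x(0)$, solve
\[
\dot{\bar x}=f(t,\bar x,\Psi(t,\bar x)),\qquad\bar x(0)=z,
\]
along $\Gamma$. Let $Z$ be the common zero set of the holomorphic functions of $z$
\begin{equation}\label{Z}
\oint_\Gamma t^l\Psi(t,\bar x)\,dt\ \ (l\ge0),\qquad h(t,\bar x)-y(t)\ \ (t\in\Gamma).
\end{equation}
If $z\in Z$, Lemma~\ref{Lmom} extends $\bar w=\Psi(t,\bar x)$ to a fixed neighbourhood of $\DD$. The extension is close to $w$ by the maximum principle, and it is analytic in $z$ by Cauchy's formula. The pair $(z,\bar w)$ has output $y$, and $\bar w$ is real when $z$ is. So the real points of $Z$ parametrize the competitors close to $e$ near $\DD$.

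The differentials of the functions (\ref{Z}) at $x(0)$ have common kernel $\ker A(e)$. We must show that $Z$ is a manifold with this tangent space.

\emph{Step 3: curves tangent to $Z$ to high order.} Fix $\xi\in\ker A(e)$. Since the rank is constant, $\xi$ extends to a holomorphic section $\xi(e')$ of $\ker A(e')$. Let
\[
Y(e')=\big(\xi(e'),\;K\Phi\,\xi(e')\big)
\]
be the corresponding variation of $e'$. The derivative of the output in the direction $Y(e')$ is zero.

Call a family $e'(\tau)$ \emph{regular} if $e'(0)=e$ and it is holomorphic in $(t,\tau)$ near $\DD\times\{0\}$. For such a family, $Y(e'(\tau))$ is also holomorphic near $\DD\times\{0\}$, by Lemma~\ref{Lmom} and Cauchy's formula. This holds for vector $\tau$ as well.

If two regular families $e',e''$ agree modulo $\tau^j$, so do their images under $Y$. To see this, apply $Y$ to the two parameter family $e'+\tau_1(e''-e')/\tau^j$, and compare $\tau_1=0$ with $\tau_1=\tau^j$.

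Define regular families by
\[
e_0=e,\qquad e_{j+1}(\tau)=e+\int_0^\tau Y(e_j(\tau'))\,d\tau' .
\]
By induction, $e_j-e_{j-1}=O(\tau^j)$. Hence $\partial_\tau e_j=Y(e_j)+O(\tau^j)$, and the output of $e_j(\tau)$ is $y+O(\tau^{j+1})$ near $\DD$. The input of $e_j(\tau)$ therefore equals $\Psi(t,x)+O(\tau^{j+1})$ on $\Gamma$, and it is holomorphic inside. By Gronwall's inequality, every function (\ref{Z}) is $O(\tau^{j+1})$ at the initial state
\[
z_j(\tau)=x(0)+\tau\xi+O(\tau^2)
\]
of $e_j(\tau)$.

\emph{Step 4: smoothness.} Choose $n-\ell$ scalar functions in (\ref{Z}) with independent differentials, and call them $z''$. Complete them to coordinates $(z',z'')$ centred at $x(0)$. Let $F$ be any other function in (\ref{Z}). Suppose that $F(z',0)\not\equiv0$, and let $F_\nu$ be its lowest homogeneous term, of degree $\nu$. For $j\geq\nu$, both $z''$ and $F$ are $O(\tau^{j+1})$ along $z_j$. Hence $F_\nu(\xi)=0$ for every $\xi\in\ker A(e)$, a contradiction.

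So $Z=\{z''=0\}$ is a manifold of dimension $\ell$. It is stable under conjugation, so its real points form a real manifold of dimension $\ell$. A thinner ellipse gives a manifold of the same dimension containing $Z$, and hence the same germ. This proves (i).

If $\delta\theta\not\equiv0$ for an element of $V(e)$, then $\theta$ varies along the family. Otherwise, append to $A$ the rows $\xi\mapsto\delta\theta(t)$, $t\in\Gamma$. They do not raise the rank at $e$, so by genericity they do not raise it near $e$. At each member $e'$ of the family, the tangent vectors lie in $\ker A(e')$. Hence $\theta$ is constant along the family. This proves (ii).\fin

\subsection{Proof of Theorem~\ref{T2}}

Choose small disjoint closed discs $\Delta_i$ centred on $\I$, each containing $t_i$ in its interior and no other zero of $\sigma$. Let $\gamma_i$ be a smaller concentric circle that surrounds $t_i$. Put $\K=\I\cup\bigcup_i\Delta_i$. We continue null variations along the path that follows $\I$ and the upper halves of the $\gamma_i$.

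Let $A_i$ be the matrix of the functionals $\oint_{\gamma_i}t^l\delta w\,dt$, $l\ge0$. It depends holomorphically on perturbations of the input in $\B(\K)$. By Lemma~\ref{Lmom}, $A_i$ has rank $\kappa_i$ on $\N$, and
\[
V(e)\otimes\C=\N\cap\bigcap_i\ker A_i .
\]
Shrinking the circles does not change these kernels, for $e$ or for small perturbations of it.

For real $s$ outside the discs, let $\varphi_{s,q}$ be zero to the left of $s$ and $(t-s)^{k+1}q(t)$ to the right. Mergelyan's theorem states that, on a compact set with connected complement, every continuous function that is holomorphic in the interior is a uniform limit of polynomials. Apply it to $\varphi_{s,q}^{(k)}$ and integrate. For any $s_0\le s$ in $\I$, this shows that $\varphi_{s,q}$ is a limit in $\B(\K)$ of polynomials divisible by $(t-s_0)^{k+1}$.

\begin{lemma}\label{Lpers}
Persistence at $t_i$ does not depend on $s$.
\end{lemma}

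\emph{Proof.} Fix an element of $\N$. For $s$ on the path, real or not, perturb as in Definition~\ref{Dpers}. Expand each moment over $\gamma_i$ in powers of $\varepsilon$. The coefficients are holomorphic in $s$ along the path, and persistence from $s$ means that they all vanish, for all $q$.

Suppose that they vanish at a real time $s_0$. By the identity theorem and density, the moments vanish for all small perturbations in the closure of the polynomials divisible by $(t-s_0)^{k+1}$. This closure contains $\varphi_{s,q}$ for $s$ slightly larger than $s_0$. So the coefficients vanish on an interval, and hence along the whole path.\fin

The proof does not use genericity. It applies, with the same contours, to every experiment near $e$.

A perturbation $\varepsilon\varphi_{s,q}$ leaves the jet at $t=0$ unchanged, so we can regard $\N$ as fixed. Call it a \emph{perturbation at $i$} if $s$ lies between $\Delta_{i-1}$ and $\Delta_i$, or before $\Delta_1$ when $i=1$. We use four facts, in which $e'$ is the result of a small perturbation at $i$.
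\begin{enumerate}
\item $A_j(e')=A_j(e)$ for $j<i$.
\item $A_j(e')$ annihilates $P_j$ for every $j$. This follows from persistence from time $0$ and density.
\item An element annihilated by $A_i(e')$ for all such $e'$ lies in $P_i$. This is persistence from time $s$.
\item Every subfamily of the $A_j$ has the same joint rank on $\N$ at $e'$ as at $e$, by genericity.
\end{enumerate}

For (a), suppose that $V_i=V_{i-1}$. By facts 1 and 4, $A_i(e')$ annihilates $V_{i-1}$. By fact 3, $V_{i-1}\subseteq P_i$.

For (b), the row space of $A_i(e')$ on $\N$ is spanned by one functional $\psi_i(e')$. We take a fixed row that is nonzero at $e$, or $\psi_i=0$ if $\kappa_i=0$. For any $J$, the space $V(e)\otimes\C$ contains
\[
\bigcap_{i\in J}P_i\;\cap\;\bigcap_{i\notin J}\ker\psi_i(e).
\]
This gives ``$\ge$'' in (\ref{law}).

For the converse, let $J$ be the set of $i$ such that $\psi_i(e)$ lies in the span of the other $\psi_j(e)$. Let $W$ be the span of the $\psi_i(e)$ with $i\in J$. Every linear relation among the $\psi_j(e)$ involves only indices in $J$. Therefore
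\begin{equation}\label{count}
\dim V(e)=\dim W^\bot-(N-|J|).
\end{equation}

We show by downward induction on $i\in J$ that $W^\bot\subseteq P_i$. Let $e'$ come from a small perturbation at $i$.
\begin{itemize}
\item For $j\in J$ with $j<i$, we have $\psi_j(e')\in W$ by fact 1.
\item For $j\in J$ with $j>i$, $\psi_j(e')$ annihilates $P_j$ by fact 2. By the induction hypothesis it annihilates $W^\bot$, so $\psi_j(e')\in W$.
\end{itemize}
At $e$, the functional $\psi_i$ lies in the span of the $\psi_j$ with $j\in J\setminus\{i\}$. By fact 4 this also holds at $e'$. Hence $\psi_i(e')\in W$, and fact 3 gives $W^\bot\subseteq P_i$. With (\ref{count}), this proves ``$\le$''.\fin

\subsection{Proof of Theorem~\ref{T3} and Corollary~\ref{C1}}

\emph{The linear equation at the crossing.} At the crossing, $\operatorname{adj}\mu=c\,b^T$ for some vector $b$. Put $\psi=b^T\partial_x(a+\mu w)$. The residue of $K$ is $-c\,\psi/D_t\det\mu$, and that of $M$ is
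\[
R=-g\,\psi/D_t\det\mu .
\]
Its only possible nonzero eigenvalue is $\lambda$. In the nonresonant case, $j\,\mathrm{Id}-R$ is invertible for all integers $j\ge1$. By Fuchs' theory, each $\xi\in\ker\psi$ is then the value at $t_i$ of a unique holomorphic solution of $\delta\dot x=M\delta x$, and its $\delta w$ is holomorphic. Hence $\kappa_i\le1$. Also, a holomorphic solution that vanishes at $t_i$ is zero. These facts hold for nearby experiments as well.

\emph{Construction of $\D_i$.} Fix $s$ just before $\Delta_i$. For $e'$ near $e$, the values $\delta x(s)$ of the persistent variations form the kernel of a matrix that is analytic in $e'$. Its rows are those of the $O_l$ at time $s$ and the coefficients in the proof of Lemma~\ref{Lpers}. This kernel is stable under conjugation, and by genericity its dimension is constant near $e$.

The kernel depends only on the jet of $e'$ at $s$, up to order $k$. Indeed, two nearby inputs with the same jet differ by a limit of polynomials divisible by $(t-s)^{k+1}$, and the identity theorem applies as in Lemma~\ref{Lpers}. The same holds at times near $s$. By Lemma~\ref{Lpers}, these subspaces form an analytic subbundle preserved by (\ref{KM}). By Lemma~\ref{Lord}, it is an invariant distribution $\D_i$ near $(s,x(s))$.

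Now keep $w$ fixed, vary the state at time $s$, and transport an analytic frame of $\D_i$ by (\ref{KM}). By persistence and Cauchy's formula, the transported vectors are analytic in $(t,x)$ near the trajectory over $[s,t_i]$. They stay independent at $t_i$, because no nonzero holomorphic solution vanishes there. They thus extend $\D_i$, with constant rank, to a neighbourhood of the crossing point. The extension is invariant by analytic continuation.

Along each $e'$ near $e$, the persistent variations lie in $\D_i\otimes\C$ and span it at the crossing. Their $\delta w$ has no pole. So for each section $\xi$, the analytic function $(\det\mu)K\xi$ vanishes on an open subset of $\{\det\mu=0\}\times\R^m$. Since $d(\det\mu)\ne0$, $K\xi$ is analytic. Thus $\D_i$ is pole free.

Conversely, let $\D'$ be a germ of a pole free invariant distribution at the crossing point. Along every nearby trajectory, (\ref{KM}) restricts to a nonsingular linear equation on $\D'$. Its solutions are persistent from times close to the crossing. By Lemma~\ref{Lpers}, $\D'\subseteq\D_i$ on an open set, and hence as germs. This proves (a).

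\emph{Folds are generically nonresonant.} We have $\lambda=-\psi g/D_t\det\mu$. At the crossing point replace $w$ by $w+zc$. Both $\psi g$ and $D_t\det\mu$ are affine in $z$. By Jacobi's formula, both have slope $b^T(\Li_g\mu)c=\Li_g\det\mu\ne0$. So $\lambda\to-1$ as $z\to\infty$. For each integer $j\geq1$, $\lambda-j$ is therefore a nonzero analytic function of the experiment. The resonant folds lie in a thin set.

\emph{$dC$ annihilates $\D_i$.} Let $\xi$ be a section of $\D_i$. Invariance says that
\[
\xi_t+\xi_xf-f_x\xi-GK\xi\in\D_i\quad\text{for all }w .
\]
Taking the coefficients of $w$ gives $[g,\xi]=\xi'+G\eta$, where $\xi'$ is a section of $\D_i$ and $\eta$ is analytic, since $\D_i$ is pole free.

For $j<m$, $d\tih_j$ annihilates $g$, $\xi$ and $\xi'$, and hence also $[g,\xi]$ and $G\eta$. So $G\eta$ is a multiple of $g$. Since $\Li_gC=0$, we obtain
\[
\Li_g(\Li_\xi C)=\Li_{\xi'}C .
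\]
For a frame of $\D_i$, the functions $\Li_\xi C$ thus solve a homogeneous linear system along each orbit of $g$. On the transversal $\zeta=0$ they equal $\Li_\xi\tih_m=0$. Hence they vanish identically. By (\ref{morse}), so do the functions $\Li_\xi\zeta$.

\emph{The augmented model.} The functions $\tih_1,\ldots,\tih_{m-1},\zeta$ have an invertible matrix $\mu$ at the crossing point. They define a nonsingular inverse system. Let $H(t,x)$ be the common kernel of the $x$-differentials of $h,\zeta,C$ and of all their iterated Lie derivatives along that system.

By Taylor expansion, a vector of $H$ generates, along every trajectory, a null variation with $\delta C=\delta\zeta=0$ and with no pole. Such a variation is persistent. So $H\subseteq\D_i$ on an open set. Also $H\subseteq E_C$, where $E_C$ is the space $E$ of the augmented model.

Conversely, suppose that $dC$ annihilates an invariant distribution. Then so does $d\zeta$, and its variations solve the variational equation of the nonsingular inverse system. The distribution is therefore invariant for that system, and it lies in $H$. This applies to $\D_i$ and, by Lemma~\ref{Lord}, to $E_C$. Hence $\D_i=H=E_C$ at generic points, which proves (b).

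For the corollary, note that along a generic $e$ the null variations of the augmented model form a subspace of $\N$ of dimension $d_C$. Every $P_i$ lies in it and has the same dimension, so all the $P_i$ coincide. The maximum in (\ref{law}) is attained at $J=\emptyset$ or at $J=\{1,\ldots,N\}$.\fin

\subsection{Proof of Proposition~\ref{P1}}

Away from the crossings, $\bar x$ solves the analytic inverse system driven by the true output, and the claim follows from analytic dependence on initial data.

Near $t_i$, the function $\det\mu(t,\bar x(t))$ is $C^1$ close to the true one. It has a single zero $\bar t$. Put $\bar p=\bar x(\bar t)$. Solving $m-1$ of the equations $a+\mu\bar w=v(t)$ expresses $\bar w$ as an affine function of one of its components, $z$. The last equation becomes
\[
\phi_1(t,\bar x)\,z=\phi_2(t,\bar x),
\]
where $\phi_1$ and $\phi_2$ are analytic and $\phi_1$ is a nonvanishing multiple of $\det\mu$. Both vanish at $(\bar t,\bar p)$.

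Put $\tau=t-\bar t$ and $\bar x=\bar p+\tau\eta$. Then $\eta$ is of class $C^\rho$. The quotients $(\phi_j(t,\bar x)-\phi_j(\bar t,\bar p))/\tau$ are analytic in $(\tau,\eta,\bar t,\bar p)$, and the first is nonzero. So $z$ is analytic in these variables, and $\eta$ solves a Briot--Bouquet system
\[
\tau\eta'=F(\tau,\eta;\bar t,\bar p).
\]
At the true crossing, $F_\eta=R-\mathrm{Id}$, whose eigenvalues are among $-1$ and $\lambda-1$. Hence $j\,\mathrm{Id}-F_\eta$ is invertible for all integers $j\ge0$.

For small $\epsilon$, the linearized operator $\tau\partial_\tau-F_\eta$ is then an isomorphism from the power series with $\sum(1+j)|\eta_j|\epsilon^j<\infty$ onto those with $\sum|\eta_j|\epsilon^j<\infty$. The implicit function theorem gives a holomorphic solution $\eta^*$ on a fixed disc, depending analytically on $(\bar t,\bar p)$.

Since $\tau\eta'=\dot{\bar x}-\eta\to0$, we have $F(0,\eta(0);\bar t,\bar p)=0$, and so $\eta(0)=\eta^*(0)$. The difference $u=\eta-\eta^*$ solves $\tau u'=B(\tau)u$. Here $B$ is continuous and $B(0)$ is close to $R-\mathrm{Id}$. Comparing Taylor coefficients gives $u=o(\tau^\rho)$.

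The eigenvalues of $B(0)$ have real parts less than $\rho$. In an adapted norm, a nonzero solution therefore satisfies $|u|\geq\mathrm{const}\,|\tau|^\Lambda$ near $0$ for some $\Lambda<\rho$. So $u\equiv0$. Thus $\bar w$ is holomorphic on a fixed disc around $t_i$ and converges to $w$ there.\fin

\subsection{Proof of Theorem~\ref{T4}}

Let $d_X$ be the deficiency for the output $y=X$. We require of $x^*$ that $G$ have rank $m$ there, that $g^0$ and $g^1$ be independent there if $m=1$, and that some jet over $x^*$ be nonsingular for $y=X$.

\emph{Step 1: an algebraic condition.} We show that, outside a proper algebraic subset, the sensor has a fold at $x^*$, meaning that the first $m-1$ rows of $\mu$ are independent and $\Li_g^2h_m\neq0$, and that
\begin{equation}\label{Hcond}
\dim H(x^*)\le d_X .
\end{equation}
Here $H$ is as in the proof of Theorem~\ref{T3}.

Rescale $\zeta$ so that $\Li_g\zeta(x^*)=1$, which does not change $H$. The Taylor coefficients of $C$ and $\zeta$ are then rational in the coefficients of $h$. So (\ref{Hcond}) follows from the nonvanishing of a rational function of finitely many of these coefficients. The variety $\det\mu(x^*)=0$ is irreducible, because $h\mapsto\mu(x^*)$ is linear and onto. It therefore suffices to find one analytic sensor with these properties and to truncate its Taylor series.

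\emph{Step 2: one sensor.} Choose linear functions $h_1,\ldots,h_{m-1}$ of $X$ whose rows in $\mu(x^*)$ are independent. They determine $g$. Choose an analytic trajectory from $x^*$ whose initial jet is nonsingular for $y=X$ and whose initial velocity is not parallel to $g$. The hypotheses allow this. Choose a function $\zeta(X)$ that vanishes on the curve $X(t)$ and has $\Li_g\zeta(x^*)\ne0$.

Let $\mathcal S$ be the finite dimensional space of variations along this trajectory with $\delta\zeta\equiv0$ and $\delta h_j\equiv0$ for $j<m$. Take coordinates in which the curve is $(t,0,\ldots,0)$. Let $L$ exceed the vanishing order at $t=0$ of every nonzero component $\delta X_i$ of every element of $\mathcal S$. Put
\[
B=X_1+\sum_{i\ge2}X_1^{(i-1)L}X_i .
\]
Along the curve, $\delta B=\sum_it^{(i-1)L}\delta X_i$. For an element of $\mathcal S$, the nonzero terms of this sum have different orders. So $\delta B\equiv0$ implies $\delta X\equiv0$ on $\mathcal S$. Subtracting a multiple of $\zeta$, we can also arrange that $\Li_gB(x^*)=0$.

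For small $\varepsilon$, the choice $h_m=\zeta^2+\varepsilon B$ has a fold at $x^*$. Let $\pi$ be the projection onto $\{\zeta=0\}$ along the orbits of $g$. The functions in (\ref{morse}) are analytic in $\varepsilon$, with
\[
C_\varepsilon=\varepsilon\,B\circ\pi+O(\varepsilon^2),\qquad\zeta_\varepsilon=\zeta+O(\varepsilon).
\]
We may compute $H$ from $h_1,\ldots,h_{m-1},\zeta_\varepsilon$ and $C_\varepsilon/\varepsilon$, and this makes sense at $\varepsilon=0$ too.

At $\varepsilon=0$, a vector of $H(x^*)$ generates an element of $\mathcal S$ with $\delta(B\circ\pi)\equiv0$. The trajectory lies in $\{\zeta=0\}$ and the variation is tangent to that set, so $\delta(B\circ\pi)=\delta B$. Hence $\delta X\equiv0$, and (\ref{Hcond}) holds at $\varepsilon=0$. By semicontinuity of rank, it holds for small $\varepsilon\ne0$.

\emph{Step 3: the experiments.} Take a sensor with a fold at $x^*$ that satisfies (\ref{Hcond}). Restrict the model to a neighbourhood of $x^*$ on which (\ref{morse}) holds and $G$ has rank $m$. Then $d=n-m$ and $d_C\le d_X$.

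Use the nonsingular inverse system to keep $h_1,\ldots,h_{m-1}$ constant and to impose
\[
\zeta(t)=\zeta_0\cos(N\pi t/T),\qquad N=n-m .
\]
For small $\zeta_0\neq0$ and small $T$, the trajectory stays in the neighbourhood and has $N$ simple fold crossings. The same is true when its input is approximated by a polynomial, and so it is true on an open set of experiments. For the generic ones, Corollary~\ref{C1} gives $\dim V(e)=d_C\le d_X$.

The null variations for $y=X$ are also null for $h$. They satisfy $G\,\delta w=-f_Q\,\delta Q$, so they have no poles, because $G$ has rank $m$. They form a subspace of $V(e)$ of dimension $d_X$, which is therefore all of $V(e)$. Theorem~\ref{T1}(ii), applied to both outputs, completes the proof.\fin

\end{document}
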